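# What Site Locations Are Worth in High-Dimensional Vector Auto-Regressive Models: A Trade-off between Running Time and Risk

Claude

*Autonomous unpublished manuscript*

*Abstract:* Distance-weighted penalties are known to improve the LASSO error bound for a spatio-temporal vector auto-regressive (VAR) model by a constant factor. This paper compares knowing the site locations with having more running time. We study a uniformly stable Gaussian VAR of fixed order on $m$ separated sites in a space of fixed dimension. Each site depends on $O(k)$ neighbors, and the sample size $N$ is at most polynomial in $m$. With the locations, the optimal squared Frobenius error is of order $mk/N$ once $N\gtrsim k+\log m$. For $1\le b\le\min(k,\log m)$ and $N\ge b\log m$, we construct an estimator that uses no locations, runs in time $m^{O(b)}$ and has error $O(mk\log m/(bN))$. We give two lower bounds of the same order. For $k\le m^{1/2-\delta}$ and $N\ge 2k\log m/b$, no estimator that is a sum of functions of $b$ series does better. For $N\ge m$, $b\ge3$ and $32b\le k\le m^{1/b}$, any estimator that does better by a large constant factor can be used to find planted bicliques in random graphs of density about $m^{-1/b}$. In contrast, for $N\gtrsim m$ and $k\ge\sqrt{m\log m}$, the error $mk/N$ is attained without locations in polynomial time.

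*Key words and phrases:* computational lower bound, nonconcave penalty, planted biclique, spatio-temporal structure, vector auto-regressive model.

## 1. Introduction

When the components of a VAR model are recorded at spatial sites, nearby sites usually interact more strongly than distant ones. Several estimators exploit this. Guo, Wang and Yao (2016) band the transition matrices, and Schweinberger, Babkin and Ensor (2017) discard pairs of sites beyond a radius. Wang, Safikhani, Zhu and Matteson (2020), hereafter WSZM, let the weights of an $l_1$ penalty increase with distance, and Bai (2026) extends this to several variables per site.

The theory of WSZM credits the locations with a modest gain. Suppose that each of $m$ sites depends on about $k$ neighbors. Their bound on the squared error is then of order $mk\log m/N$, as is the LASSO bound of Basu and Michailidis (2015), and ideal weights reduce it by a factor of at most nine. Ideal weights actually remove the logarithm (Proposition 1). This does not yet tell us what the locations are worth, because LASSO need not be the best competitor. A method that is not given the locations may still use the fact that locations exist.

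In this paper, we show how such a competitor can exchange running time for accuracy. We construct a penalty that examines $b\times b$ blocks of site pairs. It divides the LASSO rate by $b$ in time $m^{O(b)}$ (Theorem 1). Thus, when $k$ is large, any constant improvement of the LASSO bound is available in polynomial time without spatial information. We then prove lower bounds of the same order, unconditionally for a broad class of estimators (Theorem 2), and for all estimators by a reduction from a planted biclique problem (Theorem 3). The obstacle disappears when neighborhoods contain slightly more than $\sqrt m$ sites (Theorem 4). The table lists the results, all under the standing assumptions of Section 2.1 and with $b\le\min(k,\log m)$.

| Estimators | Squared error | Conditions |
|---|---|---|
| With locations | $\asymp mk/N$ | $N\gtrsim k+\log m$, $k\le m/4$ |
| No locations, time $m^{O(b)}$ | $\lesssim mk\log m/(bN)$ | $N\ge b\log m$ |
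| No locations, sums of functions of $b$ series | $\gtrsim \delta\, mk\log m/(bN)$ | $k\le m^{1/2-\delta}$, $N\ge2k\log m/b$ |
| No locations, time $m^{o(b)}$ | $\gtrsim mk\log m/(bN)$ | Assumption 2(ii), $b\to\infty$, $32b\le k\le m^{1/b}$, $N\ge m$ |
| No locations, polynomial time | $\lesssim mk/N$ | $k\ge\sqrt{m\log m}$, $N\gtrsim m$ |

The closest work on hidden geometry is Ding, Wu, Xu and Yang (2019). They recover a ring-shaped nearest neighbor graph on $m$ vertices from independent edge weights with known distributions. For slowly growing $k$, they show that almost exact recovery needs information of order $\log m/k$ per edge, and they leave open whether their thresholds can be reached efficiently. Trade-offs between time and signal strength are known for a single sparse rank-one spike (Novikov, 2023; Ding, Kunisky, Wein and Bandeira, 2024). Our problem has about $m/k$ overlapping neighborhoods, coefficients of arbitrary sizes and signs, no low-rank structure, and one dependent trajectory. To our knowledge, the trade-off proved here is new.

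Several ingredients are borrowed.

- Pricing a support by the cost of covering it with blocks follows Huang, Zhang and Metaxas (2011). Dictionaries of all small submatrices appear in Richard, Obozinski and Vert (2014).
- Our penalty combines the variational form of Micchelli, Morales and Pontil (2013) with the link, due to Dong, Chen and Linderoth (2015), between perspective relaxation and the MCP of Zhang (2010). The analysis of stationary points is in the spirit of Loh and Wainwright (2015).
- Our restricted eigenvalue bound uses Maurey's sampling argument and random rounding (see Livshyts, 2021).
- Theorem 2 concerns functions of low coordinate degree (Hopkins, 2018; Kunisky, 2024), with a whole series as one coordinate. It uses the correlation criterion of Schramm and Wein (2022).
- Theorem 3 turns edges into Gaussian variables as in Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Theorem 4 uses the nuclear norm relaxation of bicliques (Ames and Vavasis, 2011).

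**Outline of the Paper:** Section 2 defines the estimator and gives its convergence rate. Section 3 contains the lower bounds and the result for large neighborhoods. Section 4 concludes. All proofs are in the supplementary section after the references.

**Notation:** For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $|\cdot|$ for the length of a vector or the size of a set. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed quantities $p,D,M,\nu$ introduced below. The number of sites $m$ is assumed sufficiently large. Running time counts operations on real numbers, including draws from explicit one-dimensional densities.

## 2. Spatio-Temporal Vector Autoregression without Locations

We observe $X_1,\dots,X_T\in\mathbb R^m$ from the stationary process
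$$X_t=\Phi_1X_{t-1}+\dots+\Phi_pX_{t-p}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}N(0,\Sigma).$$
With $N=T-p$, its regression form is $\mathbf Y=\mathbf XB^*+\mathbf E$. Here $B^*=[\Phi_1,\dots,\Phi_p]'$ is $pm\times m$, and the rows of $\mathbf X$ are $(X_{t-1}',\dots,X_{t-p}')$. For a pair of sites $e=(s,s')$, let $B^*_e=(\Phi_{l,ss'})_{l\le p}$. We index every $pm\times m$ matrix by pairs in this way.

### 2.1 Model Assumption

Throughout, $N\le m^\nu$ for a fixed $\nu\ge2$. Let $\Phi(z)=I-\sum_l\Phi_lz^l$.

**Assumption 1.** $\det\Phi(z)\ne0$ for $|z|\le1$. For a known constant $M\ge4$, the eigenvalues of $\Sigma$, and those of $\Phi^H(z)\Phi(z)$ on $|z|=1$, lie in $[1/M,M]$.

Parseval's identity gives $I+\sum_l\Phi_l\Phi_l'\preceq MI$, so $\|B^*\|_2\le\sqrt M$.

A *configuration* is a list $u=(u_1,\dots,u_m)$ of points in $\mathbb R^D$ with $d_{ss'}=\|u_s-u_{s'}\|_\infty\ge1$ for $s\ne s'$. Fix an integer radius $r\ge2$ and put $k=r^D$. Let $\Theta(u)$ consist of the models that satisfy Assumption 1 and have $B^*_{ss'}=0$ whenever $d_{ss'}\ge r$. Each site then depends on at most $2^Dk$ sites.

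An estimator that knows the locations faces $\Theta(u)$, and one that does not faces $\Theta=\bigcup_u\Theta(u)$. We write
$$R(\widehat B,\Theta)=\sup_{\Theta}\mathbb E\|\widehat B-B^*\|_F^2,\qquad \mathcal B=\{B:\|B\|_2\le L\},\quad L=3^D\sqrt M .$$

Our benchmark is the estimator of WSZM with ideal weights, namely zero for $d_{ss'}<r$ and infinite otherwise. This is restricted least squares. Its rate is of a familiar kind (see Zheng and Cheng, 2021), and we include a proof for completeness.

**Proposition 1.** *Let $k\le m/4$ and $N\ge C(k+\log m)$. For every $u$, restricted least squares, projected onto $\mathcal B$, has risk at most $Cmk/N$ over $\Theta(u)$. For some $u$, every estimator has risk at least $cmk/N$ over $\Theta(u)$.*

### 2.2 The Block Penalty

Fix an integer $1\le b\le\log m$. A *block* is a set of pairs $g=S_1\times S_2$, where $S_1$ and $S_2$ are nonempty sets of at most $b$ sites. Its *cost* is
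$$h_g=(|S_1|+|S_2|)\log m .$$
A *fractional cover* $x$ assigns a number $x_g\in[0,1]$ to each block. Its total cost and its coverage of the pair $e$ are
$$H(x)=\sum_gx_gh_g,\qquad P_e(x)=\min\Big\{1,\sum_{g\ni e}x_g\Big\}.$$
With the convention $0/0=0$, define
$$\psi(B)=\min_x\Big\{\sum_e|B_e|^2\Big(\frac1{P_e(x)}-1\Big)+\frac{\lambda H(x)}N\Big\},\qquad G(B)=\frac1N\|\mathbf Y-\mathbf XB\|_F^2+\gamma\psi(B).\tag{2.1}$$
We take $\gamma=1/(864M^2)$, and $\lambda$ is a sufficiently large constant.

The numbers $1/P_e(x)-1$ play the role of the distance weights, but they are learned from the data. A fully covered pair is not shrunk at all. For $b=1$, $\psi$ is the MCP with the lags grouped. Covering one pair costs $2\log m$, whereas a $b\times b$ block costs only $2\log m/b$ per pair.

The function $\psi$ is not convex, but
$$F(B)=\psi(B)+\|B\|_F^2$$
is convex, being a partial minimum of a function jointly convex in $(B,x)$. Call $\widehat B\in\mathcal B$ *stationary* if
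$$G(\widehat B)\le G(B)+\gamma\|B-\widehat B\|_F^2+1/N\quad\text{for all }B\in\mathcal B.\tag{2.2}$$
The right side is convex in $B$, so a stationary point can be found by solving a sequence of convex programs. Let $\widehat B_b$ be the output of this procedure, which is specified in Section S.2.

### 2.3 Convergence Rate under Exact and Weak Sparsity

**Theorem 1.** *Let Assumption 1 hold, $1\le b\le\log m$ and $N\ge b\log m$. The estimator $\widehat B_b$ is computed in time $m^{O(b)}$. For every configuration $u$ and every integer $r\ge2$,*
$$\mathbb E\|\widehat B_b-B^*\|_F^2\le C\Big\{\sum_{d_{ss'}\ge r}|B^*_{ss'}|^2+\Big\lceil\frac{r^D}{b}\Big\rceil\frac{m\log m}{N}\Big\}.\tag{2.3}$$
*In particular, if $b\le k$, then*
$$R(\widehat B_b,\Theta)\le C\,\frac{mk}{N}\cdot\frac{\log m}{b}.$$

**Remarks.** (a) The estimator uses neither $u$ nor $r$, and $C$ does not depend on $b$. The case $b=1$ gives the LASSO rate. If $k\ge\log m$ and $N\ge\log^2m$, the case $b=\lfloor\log m\rfloor$ gives the rate of Proposition 1 in time $m^{O(\log m)}$.

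(b) For a support of size about $mk$, the bounds of WSZM require $N\gtrsim mk\log m$. Theorem 1 does not even require $N\gtrsim k\log m$, the usual condition for fitting a single equation by LASSO. The reason is a restricted eigenvalue bound that treats all equations jointly (Lemma 2).

(c) Inequality (2.3) covers weak sparsity, with the tail measured in $l_2$ rather than $l_1$. Suppose that the first term in (2.3) is at most $mr^{-2\alpha}$ for all $r$. Optimizing over $r$ bounds the risk by a constant times
$$m\Big(\frac{\log m}{bN}\Big)^{2\alpha/(2\alpha+D)}+\frac{m\log m}N .$$

## 3. Lower Bounds

Let $k\le m/4$. Let $\kappa$ be the largest power of two not exceeding $k/2$, and put
$$n=\lfloor m/2\rfloor,\qquad J=\lfloor m/(4k)\rfloor,\qquad n_1=n-(J-1)\kappa .$$
Then $mk/128\le J\kappa^2\le mk/16$ and $n_1\ge m/4$.

Call the first $n$ sites *sources* and the next $n$ sites *targets*. A *cluster* consists of an ordered list of $\kappa$ targets and an ordered list of $\kappa$ sources. A *cluster model* has $J$ disjoint clusters and $\Phi_l=0$ for $l\ge2$. Its entry $\Phi_{1,ss'}$ can be nonzero only if $s$ is a target and $s'$ is a source of the same cluster.

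A cluster fits into a lattice cube with $r^D$ points. Hence a cluster model belongs to $\Theta$ if $\|\Phi_1\|_2\le1/2$ and $\frac34I\preceq\Sigma\preceq I$. All such models arise by relabeling the sites of one fixed configuration.

### 3.1 Estimators of Bounded Order

We say that an estimator has *order $b$* if each of its entries is a sum of functions of at most $b$ of the $m$ observed series. The functions must be measurable and of at most polynomial growth, and are otherwise arbitrary. Examples are polynomials of degree $b$ in the data, averages of regressions that each involve $b$ sites, and counts of subgraphs on $b$ vertices in a thresholded correlation network.

Given $a>0$ with $a^2\kappa\le1/4$, define a random cluster model $\mathcal H(a)$ as follows. Place the $J$ clusters uniformly at random. On each cluster, let $\Phi_1$ equal $a$ times a fixed $\kappa\times\kappa$ Hadamard matrix. Let $\Sigma$ be diagonal, with entries $1-a^2\kappa$ at targets in clusters and $1$ elsewhere. Every single series is then standard white noise, and $\|B^*\|_F^2=J\kappa^2a^2$.

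**Theorem 2.** *Let expectations be taken under $\mathcal H(a)$.*

*(i) Suppose that $m\ge10^6bk^2$ and $a^2\le\dfrac{\log\{m/(bk^2)\}}{bT}$. Then every estimator of order $b$ satisfies*
$$\mathbb E\|\widehat B-B^*\|_F^2\ge\tfrac12\|B^*\|_F^2 .$$
*Consequently, if $m\ge10^6bk^2$ and $N\ge2k\log m/b$, every such estimator satisfies*
$$R(\widehat B,\Theta)\ge c\,\frac{mk}{N}\cdot\frac{\log\{m/(bk^2)\}}{b}.$$

*(ii) Suppose that $2\le b\le\min(k/2,\log m)$, $N\ge b\log m$ and $a^2\ge C\dfrac{\log m}{bN}$. Then some estimator of order $b$ satisfies*
$$\mathbb E\|\widehat B-B^*\|_F^2\le\frac{6}{a^2N}\|B^*\|_F^2\le\frac{mk}N .$$

**Remarks.** (a) For $k\le m^{1/2-\delta}$ and $b\le\min(k,\log m)$, the risk bound in (i) has the same order as Theorem 1, with a constant proportional to $\delta$.

(b) When $k\le m^{1/2-\delta}$ and both parts apply, they locate the threshold of the example at $a^2N\asymp\log m/b$. Below it, an estimator of order $b$ cannot even halve the error of the zero estimator. Above it, such an estimator attains the known-location rate.

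(c) The iterative estimator $\widehat B_b$ is not claimed to have order $O(b)$. The next result places no restriction on the form of the estimator.

### 3.2 Estimators of Bounded Running Time

In the problem $\mathrm{BC}(n_1,\kappa,b)$, a bipartite graph has $n_1$ vertices on each side. Each edge is present independently with probability $q=n_1^{-1/b}$, and then all edges of a uniformly random $\kappa\times\kappa$ biclique are added. An algorithm *solves* the problem if it outputs a $\kappa\times\kappa$ biclique with probability at least $1/2$.

**Theorem 3.** *Let $N\ge m$, $b\le(\log m)/4$ and $32b\le k\le\sqrt{m/\log m}$. Suppose that a possibly randomized estimator runs in time $\mathcal T$ and satisfies*
$$R(\widehat B,\Theta)\le c\,\frac{mk}{N}\cdot\frac{\log m}{b}\cdot\Big(1+\frac{b\log k}{\log m}\Big)^{-1}.\tag{3.1}$$
*Then $\mathrm{BC}(n_1,\kappa,b)$ can be solved in time $\mathcal T+m^{O(1)}$.*

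Theorem 3 is unconditional. To read it as a lower bound on running time, we need a hardness hypothesis, which we state in a weak and a strong form.

**Assumption 2.** Fix any $\delta>0$ and any sequence of parameters with $b\to\infty$, $b\le(\log n_1)/2$ and $8b\le\kappa\le n_1^{1/2-\delta}$. No sequence of randomized algorithms solves $\mathrm{BC}(n_1,\kappa,b)$ in time (i) $n_1^{O(1)}$, or (ii) $n_1^{o(b)}$.

Both forms are unproved, and we do not know that they follow from the usual planted clique conjecture at density $1/2$. Exhaustive search takes time $n_1^{O(b)}$. Feldman et al. (2017) give statistical query lower bounds with this type of exponent for a distributional version of the problem. For $b\asymp\log n_1$, form (ii) is a bipartite analogue of the hypothesis of Manurangsi, Rubinstein and Schramm (2020).

**Corollary 1.** *Let $m\to\infty$ and $N\ge m$.*

*(i) Under Assumption 2(i), if $k\to\infty$ and $k\le m^{1/2-\delta}$, no polynomial-time estimator has $R(\widehat B,\Theta)=o(mk\log m/N)$.*

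*(ii) Under Assumption 2(ii), if $b\to\infty$ and $32b\le k\le m^{1/b}$, every estimator running in time $m^{o(b)}$ has $R(\widehat B,\Theta)\ge c\,mk\log m/(bN)$ for all large $m$.*

### 3.3 Large Neighborhoods

Both lower bounds need $k$ below $\sqrt m$. Up to a logarithmic factor, this restriction is necessary. Define
$$\mathcal P=\Big\{P\in[0,1]^{m\times m}:\ \sum_eP_e\le3^Dmk,\ \ \|P\|_*\le3^Dm\Big\},\qquad\tilde\psi(B)=\min_{P\in\mathcal P}\sum_e|B_e|^2\Big(\frac1{P_e}-1\Big).$$
Let $\widetilde B$ be computed like $\widehat B_b$, with $\tilde\psi$ in place of $\psi$. It uses $k$ but not the locations.

**Theorem 4.** *If $N\ge Cm$, then $\widetilde B$ is computed in polynomial time and*
$$R(\widetilde B,\Theta)\le C\,\frac{m(k+\sqrt{m\log m})}{N}.$$

## 4. Conclusion and Discussion

The constant-factor gain proved by WSZM can be raised to a factor of order $\log m$ in squared error, and Proposition 1 shows that no use of the locations improves the worst-case rate further. For growing neighborhoods of size at most $m^{1/2-\delta}$ and $N\ge m$, this gain holds against every polynomial-time method without locations, under Assumption 2(i). A competitor with time $m^{O(b)}$ reduces it to $\log m/b$ for $b\le\min(k,\log m)$, and Theorems 2 and 3 give matching lower bounds in their stated ranges. For $k\ge\sqrt{m\log m}$ and $N\gtrsim m$, the locations are worth only a constant factor even in polynomial time.

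Several cases remain open. Our bounds do not match when $k=m^{1/2-o(1)}$ lies below $\sqrt{m\log m}$. The reduction needs $N\ge m$, and when $k$ is a fixed power of $m$ it gives $\log m/b^2$ rather than $\log m/b$. Theorem 2 has neither of these two limitations. Finally, $\widehat B_b$ is a theoretical construction, and we have not tried to make it or its constants practical.

## Supplementary Material: Detailed Proofs

### S.1 Deviation and Restricted Eigenvalue Conditions

Let $Z=\mathbf X'\mathbf E/N$, and let $\Gamma$ be the covariance matrix of a row of $\mathbf X$. Under Assumption 1, $2\pi$ times the spectral density has eigenvalues in $[M^{-2},M^2]$. The same then holds for the covariance matrix of any finite stretch of the process. Each observation occurs at most $p$ times in $\mathbf X$, so
$$M^{-2}I\preceq\Gamma\preceq M^2I,\qquad\operatorname{Cov}(\operatorname{vec}\mathbf X)\preceq pM^2I,\qquad\operatorname{Cov}(\operatorname{vec}\mathbf E)\preceq MI.\tag{S.1}$$

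We use the Hanson–Wright inequality: for a standard Gaussian vector $\xi$ and a fixed matrix $A$, we have $|\xi'A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt y+\|A\|_2y)$ with probability at least $1-2\exp(-y)$.

Let $|v|=1$ and $\|W\|_F=1$. By (S.1), both $|\mathbf Xv|^2$ and $\langle\mathbf XW,\mathbf E\rangle$ are quadratic forms with $\|A\|_2\le C$ and $\|A\|_F\le C\sqrt N$. The second has mean zero. Union bounds over $1/4$-nets of unit spheres therefore give two statements.

First, for a fixed set $I$ of columns, with probability at least $1-2\exp(-y)$,
$$\|\mathbf X_I'\mathbf X_I/N-\Gamma_{II}\|_2\le C\Big(\sqrt{\tfrac{|I|+y}N}+\tfrac{|I|+y}N\Big).\tag{S.2}$$
Second, for every $K$ there is $C_K$ such that, for $1\le y\le2N$ and a fixed set $\mathcal A$ of at most $y$ pairs,
$$\mathbb P\big(\|Z_{\mathcal A}\|_F^2>C_Ky/N\big)\le\exp(-Ky).\tag{S.3}$$

When $b\le\log m$ and $N\ge b\log m$, the costs satisfy
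$$\max(|g|,2\log m)\le h_g\le2N,\qquad\sum_g\exp(-2h_g)\le\{(1+m^{-2})^m-1\}^2\le1.\tag{S.4}$$

**Lemma 1.** *Under the conditions of Theorem 1, there is $C_1\ge1$ such that the following holds with probability at least $1-m^{-\nu-1}$. For every block $g$ and every $W$ supported on $g$,*
$$\|Z_g\|_F^2\le C_1h_g/N,\qquad\|\mathbf XW\|_F^2\le C_1N\|W\|_F^2 .$$

*Proof.* For $g=S_1\times S_2$, apply (S.3) with $y=h_g$ and $K=\nu+4$. Apply (S.2) to the $p|S_2|$ columns belonging to $S_2$, with $y=Kh_g$. By (S.4), the failure probabilities sum to at most $m^{-\nu-1}$. ∎

**Lemma 2.** *Under the conditions of Theorem 1, if $\lambda$ is a sufficiently large constant, the following holds with probability at least $1-2m^{-\nu-1}$. Every $V$ with $\|V\|_2\le2L$ and $F(V)\le6\|V\|_F^2$ satisfies*
$$\frac1N\|\mathbf XV\|_F^2\ge\frac{\|V\|_F^2}{144M^2}.$$

*Proof.* Set
$$\epsilon=\frac1{18M\sqrt{C_1}},\qquad c_1=\frac1{256pL^2M^4},\qquad c_2=\frac{c_1\epsilon^2}{24p}.$$
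Let $\Pi$ be the Frobenius projection onto $\{\|W\|_2\le2L\}$, which truncates singular values. It is nonexpansive. Also $\Pi W$ equals $W$ multiplied on the right by a contraction, so $\|\mathbf X\Pi W\|_F\le\|\mathbf XW\|_F$.

*Step 1: a finite set.* For $\rho\in\{2^j:j\in\mathbb Z\}$, put $H_\rho=c_2N\rho^2$ and $\eta=\epsilon\rho/\sqrt{pH_\rho}$. Let $\mathcal N_\rho$ consist of the matrices $W$ such that

- $W$ is supported on a family of blocks of total cost at most $H_\rho$;
- the entries of $W$ lie in $\eta\mathbb Z$;
- $\|W\|_F\le3\rho$ and $\|\Pi W\|_F\ge\rho/2$.

By (S.4), the number of such families is at most $\exp(2H_\rho)\prod_g\{1+\exp(-2h_g)\}\le\exp(2H_\rho+1)$. Each family covers at most $pH_\rho$ coordinates, and $W/\eta$ is an integer vector of squared length at most $9pH_\rho/\epsilon^2$. Since $\sum_{j\in\mathbb Z}\exp(-j^2)<2$, there are at most $\exp(9pH_\rho/\epsilon^2+pH_\rho)$ such vectors. Thus
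$$\log|\mathcal N_\rho|\le1+12pH_\rho/\epsilon^2=1+c_1N\rho^2/2 .$$

For $W\in\mathcal N_\rho$, the variable $\|\mathbf X\Pi W\|_F^2$ has the law of $\sum_i\alpha_i\xi_i^2$ with $\alpha_i\ge0$. By (S.1), $\sum_i\alpha_i\ge N\rho^2/(4M^2)$ and $\max_i\alpha_i\le4pL^2M^2$. Lemma 1 of Laurent and Massart (2000) implies that such a sum falls below half its mean with probability at most
$$\exp\Big(-\frac{\sum_i\alpha_i}{16\max_i\alpha_i}\Big)\le\exp(-c_1N\rho^2).$$
Take a union bound over $W$ and over the dyadic $\rho$ with $N\rho^2\ge\lambda\log m/72$. For large $\lambda$, with probability at least $1-m^{-\nu-1}$,
$$\|\mathbf XW\|_F\ge\frac{\sqrt N\rho}{3M}\quad\text{for all these }\rho\text{ and all }W\in\mathcal N_\rho.\tag{S.5}$$
From now on, fix data for which (S.5) and Lemma 1 hold.

*Step 2: sampling blocks.* Let $V\ne0$ satisfy the hypotheses, and choose a dyadic $\rho$ with $\rho\le\|V\|_F<2\rho$. Let $x$ attain $F(V)$, and put $Q=\sum_e|V_e|^2/P_e(x)$. Then
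$$Q\le6\|V\|_F^2\le24\rho^2,\qquad H(x)\le24N\rho^2/\lambda .$$
Since $P_e(x)\le H(x)/(2\log m)$, the first bound forces $H(x)\ge(\log m)/3$. Hence $N\rho^2\ge\lambda\log m/72$, and (S.5) applies at this scale.

Put $\bar x_e=\sum_{g\ni e}x_g$. Let $W_g$ have entries $V_e/\bar x_e$ on $g$ and zero elsewhere. Then
$$V=\sum_gx_gW_g,\qquad\sum_gx_g\|W_g\|_F^2=\sum_e|V_e|^2/\bar x_e\le Q .$$
With $\zeta=24/\epsilon^2$, draw independent counts $n_g\sim\text{Poisson}(\zeta x_g)$ and set $V_1=\zeta^{-1}\sum_gn_gW_g$. Taking expectations over the counts and using Lemma 1,
$$\mathbb E\|V_1-V\|_F^2\le\epsilon^2\rho^2,\qquad\mathbb E\|\mathbf X(V_1-V)\|_F^2\le C_1N\epsilon^2\rho^2,\qquad\mathbb E\sum_{g:\,n_g>0}h_g\le\zeta H(x)\le\frac{H_\rho}4 .$$
The last inequality holds when $\lambda\ge2304/(c_2\epsilon^2)$. By Markov's inequality, some outcome makes all three quantities at most four times their bounds. Fix this outcome.

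*Step 3: rounding.* Round each nonzero entry of $V_1$ to a neighboring point of $\eta\mathbb Z$, independently and without bias, and call the result $W$. There are at most $pH_\rho$ such entries, and each rounding error has variance at most $\eta^2/4$. By Lemma 1, each column of $\mathbf X$ has squared length at most $C_1N$. So some outcome satisfies both $\|W-V_1\|_F\le\epsilon\rho$ and $\|\mathbf X(W-V_1)\|_F\le\epsilon\rho\sqrt{C_1N}$. Combining this with Step 2,
$$\|W-V\|_F\le3\epsilon\rho\le\frac\rho2,\qquad\|\mathbf X(W-V)\|_F\le3\epsilon\rho\sqrt{C_1N}=\frac{\sqrt N\rho}{6M}.$$
Since $\Pi V=V$, we have $\|\Pi W\|_F\ge\rho/2$, and hence $W\in\mathcal N_\rho$. Now (S.5) gives $\|\mathbf XV\|_F\ge\sqrt N\rho/(6M)\ge\sqrt N\|V\|_F/(12M)$. ∎

### S.2 Proof of Theorem 1

Any two matrices in $\mathcal B$ are within squared Frobenius distance $4L^2m$. An event of probability $O(m^{-\nu-1})$ therefore contributes only $O(1/N)$ to the risk.

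*Computation.* If $\sum_t|X_t|^2>M^2m^{\nu+2}T$, return zero. By Markov's inequality, this has probability at most $m^{-\nu-1}$.

Otherwise start from $B_0=0$. Minimize the convex function $G(B)+\gamma\|B-B_0\|_F^2$ over $\mathcal B$ to accuracy $1/(8N)$. Evaluate the attained value and $G(B_0)$ to the same accuracy. If the computed decrease exceeds $1/(2N)$, replace $B_0$ by the new point and repeat. If not, return $B_0$, which then satisfies (2.2).

Each move lowers $G\ge0$ by at least $1/(4N)$, so there are at most $4\|\mathbf Y\|_F^2=m^{O(1)}$ moves. Each subproblem, written jointly in $(B,x)$, is a semidefinite program of size $m^{O(b)}$ with polynomially bounded data. It is solved to the required accuracy in time $m^{O(b)}$.

*An oracle inequality.* Fix $B^\circ\in\mathcal B$ supported on a family of blocks of total cost $H^\circ$. Put $V=\widehat B_b-B^\circ$ and $\Delta=B^\circ-B^*$. Using this family as a cover gives $\psi(B^\circ)\le\lambda H^\circ/N$.

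Next take a cover attaining $\psi(\widehat B_b)$, and raise $x_g$ to one on this family. Pairs in the family then have weight zero, and $V_e=(\widehat B_b)_e$ on all other pairs. Therefore
$$F(V)\le\psi(\widehat B_b)+\lambda H^\circ/N+\|V\|_F^2.\tag{S.6}$$

Work on the events of Lemmas 1 and 2. Let $x$ attain $F(V)$, and put $Q=\sum_e|V_e|^2/P_e(x)$. If $\lambda\ge4C_1/\gamma^2$, the Cauchy–Schwarz inequality gives
$$2\langle Z,V\rangle\le2\Big(Q\sum_gx_g\|Z_g\|_F^2\Big)^{1/2}\le2\Big(\frac{C_1QH(x)}N\Big)^{1/2}\le\sqrt{\frac{C_1}\lambda}\,F(V)\le\frac\gamma2F(V).\tag{S.7}$$
Moreover,
$$\|\mathbf Y-\mathbf X\widehat B_b\|_F^2-\|\mathbf Y-\mathbf XB^\circ\|_F^2\ge\tfrac12\|\mathbf XV\|_F^2-2N\langle Z,V\rangle-2\|\mathbf X\Delta\|_F^2 .$$
Insert this into (2.2) with $B=B^\circ$, and use (S.6) and (S.7). The result is
$$\frac{\|\mathbf XV\|_F^2}{2N}+\frac\gamma2F(V)\le2\gamma\|V\|_F^2+\mathcal D,\qquad\mathcal D=\frac{2\|\mathbf X\Delta\|_F^2+2\gamma\lambda H^\circ+1}N .$$

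Suppose that $\gamma\|V\|_F^2>\mathcal D$. Then $F(V)<6\|V\|_F^2$ and $\|\mathbf XV\|_F^2/N<6\gamma\|V\|_F^2=\|V\|_F^2/(144M^2)$. This contradicts Lemma 2, so $\|V\|_F^2\le\mathcal D/\gamma$. Since $\mathbb E\|\mathbf X\Delta\|_F^2\le M^2N\|\Delta\|_F^2$, we obtain
$$\mathbb E\|\widehat B_b-B^*\|_F^2\le C\{\|B^\circ-B^*\|_F^2+(H^\circ+1)/N\}.\tag{S.8}$$

*Choice of $B^\circ$.* Partition $\mathbb R^D$ into half-open cubes of side $r$. Each contains at most $r^D$ sites. Call a pair of sites *adjacent* if the indices of their cubes differ by an element of $\{-1,0,1\}^D$. Every pair with $d_{ss'}<r$ is adjacent.

Let $B^\circ$ be the restriction of $B^*$ to adjacent pairs. For each of the $3^D$ offsets, the corresponding part of $B^\circ$ consists of submatrices of $B^*$ with disjoint rows and disjoint columns. Hence $\|B^\circ\|_2\le3^D\|B^*\|_2\le L$.

Split the sites of each cube into at most $\lceil r^D/b\rceil$ groups of size at most $b$. Cover the adjacent pairs by products of groups. Each site occurs in at most $3^D\lceil r^D/b\rceil$ first factors, and in at most as many second factors. So $H^\circ\le2\cdot3^D\lceil r^D/b\rceil m\log m$, and (S.8) gives (2.3). ∎

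### S.3 Proof of Proposition 1

By (S.2), with probability at least $1-m^{-\nu-1}$, the normalized Gram matrices of all $m$ restricted regressions are bounded below by $I/(2M^2)$. The squared error is then at most $4M^4\sum_{d_{ss'}<r}|Z_{ss'}|^2$. Each entry of $Z$ is an average of martingale differences and has variance at most $M^3/N$. Projection onto $\mathcal B$ does not increase the error, and it controls the exceptional event. This proves the upper bound.

For the lower bound, fix $J$ clusters and a configuration that accommodates them. Take $\Sigma=I$, and fill the clusters with entries $\pm a$, where $a^2=1/(100T)$. At least half of all $\kappa\times\kappa$ sign matrices have norm $O(\sqrt\kappa)$, and both do when $\kappa=1$. Since $N\ge Ck$, at least $2^{3J\kappa^2/4}$ sign patterns give $\|\Phi_1\|_2\le1/2$.

A Hamming ball of radius $J\kappa^2/10$ contains at most $2^{J\kappa^2/2}$ patterns. We can therefore select $2^{J\kappa^2/4}$ models whose pairwise squared distances are at least $0.4a^2J\kappa^2$. Even if the sources at time zero are also observed, the pairwise Kullback–Leibler divergences are at most $2Ta^2J\kappa^2=J\kappa^2/50$. Fano's inequality gives risk at least $ca^2J\kappa^2\asymp mk/N$. ∎

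### S.4 Proof of Theorem 2(i)

Put
$$\Lambda=\{m/(bk^2)\}^{1/3}\ge100,\qquad\pi=\kappa/n_1\le2k/m,\qquad\theta=2\kappa\Lambda\pi .$$
Then $b\pi\le b\theta\le2\Lambda^{-2}$. Write $\Phi_1=\sum_j\Phi^{(j)}$, with one term for each cluster.

Condition on the positions and the data of clusters $2,\dots,J$. The first cluster is then uniformly placed among $n_1$ sources and $n_1$ targets. Let $\mathcal K$ be its set of $2\kappa$ sites. Any set $W$ of remaining sites satisfies $\mathbb P(W\subseteq\mathcal K)\le\pi^{|W|}$. Given the placement, the remaining series outside $\mathcal K$ are independent standard white noise, and they are independent of those in $\mathcal K$.

Let $\mathbb P_0$ be the law under which all remaining series are independent standard white noise. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P_0)$.

*Step 1: likelihood ratios of small sets.* Fix the placement and a set $W\subseteq\mathcal K$ with $|W|\le b$. Pair the sources of $W$ at time $t-1$ with the targets of $W$ at time $t$. This gives $T-1$ independent Gaussian vectors with covariance $\begin{pmatrix}I&A'\\A&I\end{pmatrix}$, where $A$ is a submatrix of $\Phi^{(1)}$. The unpaired observations are independent standard normal variables.

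The singular values $\sigma_i$ of $A$ are at most $1/2$, and $\sum_i\sigma_i^2\le a^2|W|^2/4$. Hence the likelihood ratio $L_W$ of the series in $W$ with respect to $\mathbb P_0$ satisfies
$$\|L_W\|^2=\prod_i(1-\sigma_i^2)^{-(T-1)}\le\exp(Ta^2|W|^2/3)\le\Lambda^{|W|}.\tag{S.9}$$

*Step 2: comparison of second moments.* Let $f$ be an entry of $\widehat\Phi_1$. After the conditioning, it still has order $b$ in the remaining series. Let $f=\sum_{|S|\le b}f_S$ be its Efron–Stein decomposition under $\mathbb P_0$, and set $f_S=0$ for $|S|>b$. Thus $f_S$ depends only on the series in $S$ and integrates to zero in each of them, and $\|f\|^2=\sum_S\|f_S\|^2$.

Fix the placement. For $U\cap\mathcal K=\emptyset$ and $W\subseteq\mathcal K$, let $\bar f_{U,W}$ be the integral of $f_{U\cup W}$ over the series in $W$ under their true law. These functions are orthogonal for different $U$. By (S.9) and Cauchy–Schwarz,
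$$\|\bar f_{U,W}\|\le\Lambda^{|W|/2}\|f_{U\cup W}\| .$$

Apply Jensen's inequality to the series in $\mathcal K$, and then use $\|v+w\|^2\ge\frac12\|v\|^2-\|w\|^2$:
$$\mathbb Ef^2\ge\frac12\,\mathbb E\sum_{U\cap\mathcal K=\emptyset}\|f_U\|^2-\mathbb E\sum_{U\cap\mathcal K=\emptyset}\Big\|\sum_{\emptyset\ne W\subseteq\mathcal K}\bar f_{U,W}\Big\|^2 .$$
The first term is at least $\frac12(1-b\pi)\|f\|^2$. Since $\sum_{W\subseteq\mathcal K}(2\kappa)^{-|W|}\le3$, Cauchy–Schwarz bounds the subtracted term by
$$3\sum_S\|f_S\|^2\sum_{\emptyset\ne W\subseteq S}(2\kappa\Lambda)^{|W|}\,\mathbb P(W\subseteq\mathcal K)\le3\{(1+\theta)^b-1\}\|f\|^2 .$$
As $b\theta\le2\cdot10^{-4}$, it follows that
$$\|f\|^2\le4\,\mathbb Ef^2.\tag{S.10}$$

*Step 3: correlation with one cluster.* Let $f=\widehat\Phi_{1,ss'}$, where $s$ is a remaining target and $s'$ is a remaining source. Write $W^-=W\setminus\{s,s'\}$. For any placement with $s,s'\in\mathcal K$, we have $\sum_{W\subseteq\mathcal K}(2\kappa)^{-|W^-|}\le12$. Therefore
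$$|\mathbb E(f\mid\text{placement})|^2\le\Big(\sum_{W\subseteq\mathcal K}\Lambda^{|W|/2}\|f_W\|\Big)^2\le12\Lambda^2\sum_{W\subseteq\mathcal K}(2\kappa\Lambda)^{|W^-|}\|f_W\|^2 .$$
Given $s,s'\in\mathcal K$, the event $W\subseteq\mathcal K$ has probability at most $\pi^{|W^-|}$. Since $\theta\le1$, the conditional mean of the right side is at most $12\Lambda^2\|f\|^2$. By (S.10), this is at most $48\Lambda^2\mathbb Ef^2$.

The event $s,s'\in\mathcal K$ has probability $\pi^2$, so
$$|\mathbb E f\,\Phi^{(1)}_{ss'}|\le7a\pi^2\Lambda(\mathbb Ef^2)^{1/2}.$$
Summing over the $n_1^2$ pairs and applying Cauchy–Schwarz gives
$$\mathbb E\langle\widehat\Phi_1,\Phi^{(1)}\rangle\le7a\kappa\pi\Lambda\,(\mathbb E\|\widehat\Phi_1\|_F^2)^{1/2}.$$

*Step 4: all clusters.* By Jensen's inequality, the last bound remains true without the conditioning. The same argument applies to each cluster. Since $\|\Phi_1\|_F=a\kappa\sqrt J$, summing over clusters gives
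$$\mathbb E\langle\widehat\Phi_1,\Phi_1\rangle\le\varrho\,\|\Phi_1\|_F(\mathbb E\|\widehat\Phi_1\|_F^2)^{1/2},\qquad\varrho^2=49J\pi^2\Lambda^2\le\frac{49k\Lambda^2}m\le\frac{49}\Lambda<\frac12 .$$
Expanding the square yields $\mathbb E\|\widehat\Phi_1-\Phi_1\|_F^2\ge(1-\varrho^2)\|\Phi_1\|_F^2$, which is the first claim.

For the second claim, take $a^2=\log\{m/(bk^2)\}/(bT)$. The condition $N\ge2k\log m/b$ ensures that $a^2\kappa\le1/4$, and $J\kappa^2\ge mk/128$. ∎

### S.5 Proof of Theorem 2(ii)

Let $\beta=\lfloor b/2\rfloor\le\kappa$ and $\widehat A=(T-1)^{-1}\sum_{t=2}^TX_tX_{t-1}'$. Under $\mathcal H(a)$ we have $\operatorname{Cov}(X_t)=I$, so $\widehat A$ has mean $\Phi_1$ given the placement. Fix the placement. The argument for (S.3) also proves (S.3) with $\widehat A-\Phi_1$ in place of $Z$.

Consider the blocks $g$ formed by $\beta$ targets and $\beta$ sources. *Accept* $g$ if every row and every column of the matrix $(|\widehat A_e|-a)_{e\in g}$ has length at most $a\sqrt\beta/4$. With $N_0=\binom{\kappa-1}{\beta-1}^2$, set
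$$\widehat\Phi_1=N_0^{-1}\sum_{g\text{ accepted}}\widehat A_g,\qquad\widehat\Phi_l=0\quad(l\ge2).$$
This estimator has order $b$. If exactly the blocks inside clusters were accepted, it would equal the restriction $\widetilde A$ of $\widehat A$ to the true support. This restriction satisfies $\mathbb E\|\widetilde A-\Phi_1\|_F^2\le2J\kappa^2/N$.

For a block $g$, choose a cluster containing the largest number of its sites, and let $j$ be the number of its sites outside that cluster. We say that $g$ is *misclassified* if it is rejected with $j=0$ or accepted with $j\ge1$. In each of three cases, misclassification forces a large value of $\widehat A-\Phi_1$ on a small set of entries.

- If $j=0$, rejection requires squared noise above $a^2\beta/16$ on one of the $2\beta$ rows and columns.
- If $1\le j\le\beta/2$, at least $j/2$ of the outside sites lie on the same side, say the rows. Each such row of $\Phi_1$ has at least $\beta/2$ zeros within $g$. Acceptance requires squared noise at least $(j/2)(2^{-1/2}-1/4)^2a^2\beta\ge a^2j\beta/10$ on at most $j\beta$ entries.
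- If $j>\beta/2$, let $w_i\le2\beta-j$ be the number of sites of $g$ in cluster $i$. The number of nonzero entries is at most $\sum_iw_i^2/4\le\beta^2-j\beta/2$, so at least $\beta^2/4$ entries are zero. Acceptance requires squared noise at least $(a\beta/2-a\beta/4)^2\ge a^2j\beta/32$ on $\beta^2\le2j\beta$ entries.

Apply (S.3) with $y=2\max(j,1)\log m\le2N$. For any fixed $K$, if the constant in $a^2\ge C\log m/(bN)$ is large enough, then
$$\mathbb P(g\text{ misclassified})\le2\beta\,m^{-2K\max(j,1)} .$$

We have $\binom\kappa{\beta-i}\le\kappa^{i+1}\binom{\kappa-1}{\beta-1}$ for $0\le i\le\beta$. So the number of blocks with a given $j$ is at most $J(j+1)\kappa^{j+2}m^jN_0\le m^{2j+4}N_0$. Also $(\mathbb E\|\widehat A_g\|_F^4)^{1/4}\le C\beta$. The Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb E\|\widehat\Phi_1-\widetilde A\|_F^2)^{1/2}\le C\beta^{5/4}\sum_{j\ge0}m^{2j+4-K\max(j,1)/2}\le m^{-\nu}$$
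for large $K$. The risk is thus at most $4J\kappa^2/N+2m^{-2\nu}\le6J\kappa^2/N$. ∎

### S.6 Proof of Theorem 3

Let $S_1\times S_2$ be the planted biclique. Put
$$\ell=\log(1/q)=\frac{\log n_1}b,\qquad\tau=\sqrt{\ell+4\log k},\qquad\mu=\frac{\ell}{2\tau},\qquad a=\frac{\mu}{3\sqrt T}.$$
The hypotheses give $q\le1/16$, $\kappa\ge8b$ and $a\kappa\le1/2$. If $c$ is small enough, (3.1) implies
$$R(\widehat B,\Theta)\le J\kappa^2a^2/128.\tag{S.11}$$

*Step 1: from edges to Gaussian variables.* Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $N(\mu,1)$ conditioned to be at most $\mu+\tau$. Since $\mu^2\le\ell/4$,
$$\varphi_1/\varphi\le2\exp(\mu^2/2+\mu\tau)\le2\exp(5\ell/8)\le1/q .$$
Hence $\varphi_0=(\varphi-q\varphi_1)/(1-q)$ is a density.

Replace each edge by a draw from $\varphi_1$ and each non-edge by a draw from $\varphi_0$. Given $S_1\times S_2$, the entries are independent. They are exactly $N(0,1)$ outside the biclique, and they have density $\varphi_1$ inside it. Replacing $\varphi_1$ by $N(\mu,1)$ inside the biclique changes the joint law in total variation by at most
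$$\kappa^2\exp(-\tau^2/2)\le\sqrt q/4\le1/16 .$$

*Step 2: adding clusters.* Enlarge the matrix to size $n\times n$, using independent $N(0,1)$ entries. Add $\mu$ on $J-1$ blocks of size $\kappa\times\kappa$ that partition the new rows and the new columns. Permute the rows and the columns uniformly at random, and call the result $W$. Up to the error in Step 1, $W$ is standard Gaussian noise plus $\mu$ on $J$ uniformly placed clusters. The first cluster is the planted biclique.

*Step 3: generating a trajectory.* Draw independent standard Gaussian $T\times n$ matrices $U$ and $\Xi$. Since $T\ge n$, we have $\|U\|_2\le3\sqrt T$ except with probability $\exp(-T/2)$. Stop if this fails.

Use the rows of $U$ as the sources at times $0,\dots,T-1$. Use the rows of
$$\frac{UW'}{3\sqrt T}+\Big(I-\frac{UU'}{9T}\Big)^{1/2}\Xi$$
as the targets at times $1,\dots,T$, where a Cholesky factor may serve as the square root. Fill all remaining observations with independent $N(0,1)$ variables.

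Suppose that $W$ has the exact Gaussian law of Step 2. Given $U$, the noise in each target column has covariance $UU'/(9T)+I-UU'/(9T)=I$, independently across columns. Consequently, the joint law of the clusters and $X_1,\dots,X_T$ is within $1/16+\exp(-T/2)$ in total variation of an ideal law. Under the ideal law, the data follow the stationary cluster model with $\Sigma=I$ and all cluster entries equal to $a$. This model lies in $\Theta$, because $\|\Phi_1\|_2=a\kappa\le1/2$.

*Step 4: finding the biclique.* Run the estimator on these data. Under the ideal law, the data depend on the clusters only through $\Phi_1$. Given $\Phi_1$ and the estimate, the planted cluster is therefore equally likely to be any of the $J$ clusters.

By (S.11), the expected squared error in its $\kappa$ rows is at most $\kappa^2a^2/128$. With probability at least $7/8$, one of these rows $s$ thus has squared error at most $\kappa a^2/16$. Undo the permutations, and let $R_s$ be the set of original columns $s'$ with $\widehat\Phi_{1,ss'}>a/2$. Each wrongly included or omitted column contributes at least $a^2/4$ to the error, so
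$$|R_s\triangle S_2|\le\kappa/4 .$$

Let $\widehat S$ be the set of rows of the original graph with at least $3\kappa/4$ neighbors in $R_s$. It contains $S_1$, and each of its members has at least $\kappa/2$ neighbors in $S_2$. A given row outside $S_1$ has that many neighbors in $S_2$ with probability at most $2^\kappa q^{\kappa/2}\le q^{\kappa/4}\le n_1^{-2}$. So $\widehat S=S_1$ except with probability $1/n_1$, and then the common neighbors of $\widehat S$ contain $S_2$.

The algorithm tries every row $s$ and outputs any $\kappa\times\kappa$ biclique found in this way. Its failure probability is at most $1/8+1/16+\exp(-T/2)+1/n_1<1/2$. Apart from one call to the estimator, it takes time $m^{O(1)}$. ∎

### S.7 Proof of Corollary 1

For (i), suppose that the risk is $\epsilon_m\,mk\log m/N$ with $\epsilon_m\to0$. Choose $b\to\infty$ so slowly that $b^2\epsilon_m\to0$ and $b\le\min\{k/32,(\log m)/4\}$. The last factor in (3.1) is at least $1/(2b)$, so (3.1) holds for large $m$. Theorem 3 then contradicts Assumption 2(i).

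For (ii), the conditions $32b\le k\le m^{1/b}$ imply the hypotheses of Theorem 3 once $b\ge3$, and the last factor in (3.1) is at least $1/2$. If the conclusion failed along a subsequence, Theorem 3 would solve the biclique problem along it in time $m^{o(b)}+m^{O(1)}=n_1^{o(b)}$. This contradicts Assumption 2(ii). ∎

### S.8 Proof of Theorem 4

The subproblems of the algorithm are now semidefinite programs of polynomial size, which gives the running time.

Let $P^*$ be the indicator of the adjacent pairs from Section S.2. It has at most $3^Dmk$ ones. It is a sum of $3^D$ matrices, each made of all-ones rectangles with disjoint rows and disjoint columns. An $i\times j$ rectangle has nuclear norm $\sqrt{ij}\le(i+j)/2$, so $\|P^*\|_*\le3^Dm$. Thus $P^*\in\mathcal P$ and $\tilde\psi(B^*)=0$.

*A deterministic bound.* Define a norm by $\|Z\|_{\mathcal P}^2=\max_{P\in\mathcal P}\sum_eP_e|Z_e|^2$. Put $V=\widetilde B-B^*$. Let $\bar P$ be the entrywise maximum of $P^*$ and a matrix attaining $\tilde\psi(\widetilde B)$. As in (S.6), $\sum_e|V_e|^2/\bar P_e\le\|V\|_F^2+\tilde\psi(\widetilde B)$. Hence
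$$2\langle Z,V\rangle\le\gamma\|V\|_F^2+\gamma\tilde\psi(\widetilde B)+2\|Z\|_{\mathcal P}^2/\gamma .$$
Now (2.2) with $B=B^*$ gives
$$\|\mathbf XV\|_F^2/N\le2\gamma\|V\|_F^2+2\|Z\|_{\mathcal P}^2/\gamma+1/N .$$
Since $N\ge Cm$, (S.2) gives $\mathbf X'\mathbf X/N\succeq3\gamma I$ with probability at least $1-m^{-\nu-1}$. The risk is therefore at most $C(\mathbb E\|Z\|_{\mathcal P}^2+1/N)$.

*Decoupling.* Write $\mathbf X$ and $\mathbf E$ as linear functions of a standard Gaussian vector $\xi$, and put $\mathcal A(\xi_1,\xi_2)=\mathbf X(\xi_1)'\mathbf E(\xi_2)$. Then $NZ=\mathcal A(\xi,\xi)$ has mean zero. Let $\tilde\xi$ be an independent copy of $\xi$. The vectors $\xi_\pm=(\xi\pm\tilde\xi)/\sqrt2$ are independent and standard, and
$$\mathcal A(\xi,\xi)-\mathcal A(\tilde\xi,\tilde\xi)=\mathcal A(\xi_+,\xi_-)+\mathcal A(\xi_-,\xi_+).$$
By Jensen's inequality, replacing $\mathbf E$ by an independent copy costs at most a factor four in bounding $\mathbb E\|Z\|_{\mathcal P}^2$.

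By (S.1), we can then add independent Gaussian noise to each factor until its covariance is a constant multiple of the identity. By Jensen's inequality again, this can only increase the expectation. Treating the $p$ lags separately, we obtain
$$\mathbb E\|Z\|_{\mathcal P}^2\le\frac CN\,\mathbb E\max_{P\in\mathcal P}\langle P,K\rangle,\qquad K_{ij}=\frac{\langle\Xi_i,\tilde\Xi_j\rangle^2}N,$$
where $\Xi_i$ and $\tilde\Xi_j$ are the columns of two independent standard Gaussian $N\times m$ matrices.

*The kernel matrix.* Condition on $\tilde\Xi$, and put $\sigma=\|\tilde\Xi\|_2/\sqrt N$. Each $K_{ij}$ has mean at most $\sigma^2$. If $K^\circ$ denotes the centered matrix, then
$$\max_{P\in\mathcal P}\langle P,K\rangle\le3^Dm\,(k\sigma^2+\|K^\circ\|_2).$$

The rows $K_i^\circ$ are independent. Their common covariance $\Omega$ is twice the entrywise square of $\tilde\Xi'\tilde\Xi/N$, so $\|\Omega\|_2\le2\sigma^4$. Furthermore,
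$$|K^\circ_i|\le\|\tilde\Xi'\Xi_i/\sqrt N\|_{l_4}^2+\sigma^2\sqrt m .$$
The $l_4$ norm here is a $\sigma$-Lipschitz function of $\Xi_i$, with mean at most $\sigma(3m)^{1/4}$. Gaussian concentration therefore gives $\mathbb E\max_i|K_i^\circ|^2\le C\sigma^4m$.

For an $m\times m$ matrix with independent rows and common second moment matrix $\Omega$, Theorem 5.48 of Vershynin (2012) states that
$$(\mathbb E\|K^\circ\|_2^2)^{1/2}\le\sqrt{m\|\Omega\|_2}+C\big(\log m\cdot\mathbb E\max_i|K_i^\circ|^2\big)^{1/2}.$$
The right side is at most $C\sigma^2\sqrt{m\log m}$. Finally, $\mathbb E\sigma^2\le C$ because $N\ge m$. Hence $\mathbb E\|Z\|_{\mathcal P}^2\le Cm(k+\sqrt{m\log m})/N$, which completes the proof. ∎
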